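# Lower Bounds for Randomly Truncated Stochastic Algorithms: restarts can cost a factor of the order of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

With steps $\gamma/(n+1)$, Chen's algorithm obeys the same Central Limit Theorem as the Robbins–Monro algorithm when $\gamma A-I/2$ is positive definite, $A$ being the symmetric Jacobian at the root. We determine how far this extends to the mean square error. We take convex truncation sets, additive Gaussian noise, a mean field which is strongly monotone at the root, and a root drawn from a bounded, compactly supported density which is bounded below near a point of a truncation boundary. The CLT then holds for almost every root.

Let $T$ be the sum of the inverses of the distinct eigenvalues of $\gamma A-I/2$. Under a genericity condition, for every $\lambda>\pi/T$ some noise covariance makes the error at least of order $n^{-1/2-\lambda}$. Under a growth condition, the error is always $O(n^{-1}+n^{-1/2-\lambda})$ for $\lambda<1/(8T)$. For linear problems in $\mathbb R^d$ with $I\le A\le 2I$ and a noise covariance of condition number at most $\chi$, the best admissible scalar gain loses, in the worst case, a factor of exact order $\min(d,\log 4\chi)$ against the Cramér–Rao bound. Without truncation this factor is at most $9/8$.

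**Key words:** stochastic approximation, Chen's procedure, random truncations, lower bounds, survival exponent, Ornstein–Uhlenbeck process, exponential sums.

## 1 Introduction

The procedure of Chen and Zhu [8] stabilises a stochastic algorithm by sending it back to its starting point whenever it leaves a compact set, which is then enlarged. Only finitely many restarts occur, and they leave no trace in the limit law. This was established by Chen [7] and by Lelong, in functional form in [13] and under local hypotheses in [14]. For steps $\gamma/(n+1)$, the only condition on the gain is that $\gamma A-I/2$ be positive definite [13, Hypothesis 3]. The root is also kept off the boundaries of the compact sets [13, Hypothesis 6], which excludes only a null set of roots when these sets are convex.

It is natural to hope that the limiting variance also describes the mean square error, at least on average over the unknown root. We show that this can fail unless the gain is of order $\operatorname{tr}A^{-1}$, whereas the CLT only asks for $\gamma>\|A^{-1}\|/2$. A gain that large inflates the limiting variance by a factor proportional to the dimension when $A$ is well conditioned. We also prove upper bounds of the same order.

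The reason is the following. If the root is close to a boundary, a late restart can occur provided the normalised error has stayed in a half-space for a long time. The probability of this event is ruled by the survival exponent of the Ornstein–Uhlenbeck limit of [13]. Our main task is to find how small this exponent can be for a given drift matrix. The answer is of order $1/\sum_i q_i^{-1}$, where the $q_i$ are the distinct eigenvalues of the drift matrix. This can be smaller than each $q_i$ by a factor of order $d$.

Survival exponents are surveyed in [3]. In dimension one, the linear recursion reduces to a weighted random walk, as studied in [2]. Autoregressive processes are treated in [10], and exponential bounds under spectral hypotheses are given in [11]. Sinai's exponent $1/4$ for integrated Brownian motion [17] is an early instance of the effect we use, since after a logarithmic change of time it belongs to an Ornstein–Uhlenbeck process with rates $1/2$ and $3/2$. On the algorithmic side, moment asymptotics without truncation go back to Chung [9]. The tail of the number of restarts is bounded in [1], and rates for moving bounds without restarts are given in [16]. The recent lower bounds of [5] and [15] concern the speed of Gaussian approximation without random truncations. We know of no published result giving the dependence of the critical gain, or of the smallest survival exponent, on the dimension.

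Section 2 contains the model and the results. The two bounds on the rate are proved in Section 3 and the bound on the efficiency in Section 4. Three estimates of a standard kind are proved in the Appendix.

## 2 Mean square error of Chen's procedure

For each $\theta^\star\in\mathbb R^d$ we look for the root of $u(\theta)=g(\theta-\theta^\star)$. Let $(Z_n)_n$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite, and let $\gamma_n=\gamma/(n+1)$. Starting from a fixed $\theta_0$ and $\sigma_0=0$, the algorithm is

$$
\begin{cases}
\theta_{n+\frac12}=\theta_n-\gamma_{n+1}\big(g(\theta_n-\theta^\star)+Z_{n+1}\big),\\
(\theta_{n+1},\sigma_{n+1})=(\theta_{n+\frac12},\sigma_n)&\text{if }\theta_{n+\frac12}\in\mathcal K_{\sigma_n},\\
(\theta_{n+1},\sigma_{n+1})=(\theta_0,\sigma_n+1)&\text{otherwise.}
\end{cases}\tag{1}
$$

We write $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. The scalar product is $(\cdot|\cdot)$, the Euclidean norm is $|\cdot|$, and a prime on a vector in $bb'$ denotes transposition.

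### 2.1 Hypotheses

Four hypotheses describe the model.

**Hypothesis 1.** *The function $g$ is continuous and $g(x)=Ax+o(|x|)$ at $0$, where $A$ is symmetric with distinct eigenvalues $0<a_1<\dots<a_m$, of any multiplicities. Moreover $(x|g(x))\ge a_1|x|^2$ for all $x$.*

**Hypothesis 2.** *The matrix $Q=\gamma A-I/2$ is positive definite.* We call such a gain admissible.

**Hypothesis 3.** *The sets $\mathcal K_j$ are compact and convex, their union is $\mathbb R^d$, $\mathcal K_j\subset\operatorname{int}\mathcal K_{j+1}$ and $\theta_0\in\operatorname{int}\mathcal K_0$.*

**Hypothesis 4.** *The law $\mu$ of the root has a bounded density and a compact support $\Theta$.*

The next one is used only for lower bounds.

**Hypothesis 5.** *Some $\mathcal K_{j_0}$ has a boundary point $z$ with a unique supporting hyperplane, with inner unit normal $\nu$. The density of $\mu$ is bounded below by a positive constant near $z$, and no eigenspace of $A$ is orthogonal to $\nu$.*

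If $\mathcal K_0$ is a ball and $\mu$ is uniform on a larger concentric ball, this holds for every $A$. The last hypothesis is used only for upper bounds.

**Hypothesis 6.** *There is $C$ such that $|g(\theta-\theta^\star)|\le C^{j+1}$ for all $j$, $\theta\in\mathcal K_j$ and $\theta^\star\in\Theta$.*

For instance, one may take $g(x)=Ax+|x|^2x$ and balls of radius $2^j$.

Under Hypotheses 1–3, the CLT [13, Theorem 2], [14, Theorem 2.2] applies to every $\theta^\star\notin\bigcup_j\partial\mathcal K_j$, and so to $\mu$-almost every root. It states that

$$
\sqrt n\,(\theta_n-\theta^\star)\Longrightarrow\mathcal N\Big(0,\ \gamma^2\int_0^\infty e^{-Qt}\Sigma e^{-Qt}dt\Big).\tag{2}
$$

The trace of this covariance and the Cramér–Rao bound are respectively

$$
v(\gamma)=\gamma^2\operatorname{tr}\big((2\gamma A-I)^{-1}\Sigma\big),\qquad v_\star=\operatorname{tr}(A^{-1}\Sigma A^{-1}).
$$

We study the average risk and the maximal risk over the roots for which (2) is known:

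$$
R_n=\int\mathbb E|\theta_n-\theta^\star|^2\,\mu(d\theta^\star),\qquad
R_n^{\max}=\sup_{\theta^\star\in\Theta\setminus\bigcup_j\partial\mathcal K_j}\mathbb E|\theta_n-\theta^\star|^2 .
$$

Finally, let $q_i=\gamma a_i-1/2$, let $\chi$ be the condition number of $\Sigma$, and set

$$
T=\sum_{i=1}^m\frac1{q_i},\quad T_\Sigma=\min\Big(T,\frac{\log4\chi}{q_1}\Big),\qquad
H=\sum_{i=1}^m\frac1{a_i},\quad H_\Sigma=\min\Big(H,\frac{\log4\chi}{a_1}\Big).
$$

When the spectrum of $A$ is simple, $T=\operatorname{tr}Q^{-1}$ and $H=\operatorname{tr}A^{-1}$.

### 2.2 Main results

#### 2.2.1 The rate for a given gain

**Theorem 1.** *Assume Hypotheses 1–5. For every $\lambda>\pi/T$ there are a positive definite $\Sigma$ and $c>0$ such that, for all large $n$,*

$$
R_n^{\max}\ge c\,n^{-\lambda},\qquad R_n\ge c\,n^{-1/2-\lambda}.
$$

**Theorem 2.** *Assume Hypotheses 1–4 and 6. For every positive definite $\Sigma$ and every $0<\lambda<1/(8T_\Sigma)$,*

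$$
R_n^{\max}=O(n^{-1}+n^{-\lambda}),\qquad R_n=O(n^{-1}+n^{-1/2-\lambda}).
$$

*If $T_\Sigma<1/4$, then $nR_n\to v(\gamma)$.*

**Remark 1.** *Take $\gamma=1$ and let $A$ have $d$ distinct eigenvalues in $[1,2]$. Theorem 1 then applies with $\lambda=5/d$, however close $A$ is to the identity. Its proof bounds $\mathbb P(|\theta_n-\theta^\star|\ge c)$ from below, so truncating the loss does not remove the effect.*

#### 2.2.2 The efficiency for the best gain

In Theorem 1 the noise depends on the gain. There is also a single noise which is bad for all admissible gains.

**Theorem 3.** *Assume Hypotheses 1, 3 and 4.*

*(i) Under Hypothesis 5, there is a positive definite $\Sigma$, depending only on $A$ and $\nu$, such that $nR_n\to\infty$ for every admissible $\gamma\le H/60$, and*

$$
\liminf_n nR_n\ge\frac{a_1H}{120}\,v_\star\quad\text{for every admissible }\gamma .
$$

*(ii) Under Hypothesis 6, for every positive definite $\Sigma$, the gain $\gamma=5H_\Sigma$ gives $\lim_n nR_n\le3a_mH_\Sigma\,v_\star$.*

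For $g(x)=Ax$, define the loss of efficiency at the best gain by

$$
\Lambda(A,\Sigma)=\inf_{\gamma\text{ admissible}}\ \liminf_n\frac{nR_n}{v_\star}.
$$

**Corollary 1.** *Assume Hypotheses 3 and 4. Suppose that the diameters of the $\mathcal K_j$ grow at most exponentially, and that the density of $\mu$ is bounded below by a positive constant near some point of some $\partial\mathcal K_j$. There is an absolute constant $c_0>0$ such that, for all $d\ge1$ and $\chi_0\ge1$,*

$$
c_0\min(d,\log4\chi_0)\ \le\sup_{I\le A\le2I,\ \chi\le\chi_0}\Lambda(A,\Sigma)\ \le\ 6\min(d,\log4\chi_0).
$$

**Remark 2.** *Without truncation the linear recursion is Gaussian and $nR_n\to v(\gamma)$. Since $x^2/(2x-1)\le9/8$ on $[3/4,3/2]$, the gain $3/4$ then loses at most $9/8$ on the same class. The growth in Corollary 1 is therefore caused by the restarts. The corollary also shows that a loss of order $d$ requires $\chi$ to be exponentially large in $d$.*

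## 3 Proofs of Theorems 1 and 2

Hypotheses 1–4 are in force. Constants may depend on the model, including $d$, $\gamma$ and $\Sigma$, and on the exponents fixed in each statement. They never depend on $n$ or on $\theta^\star\in\Theta$. The norm of $\mathbb L^p$ is $\|\cdot\|_p$.

### 3.1 Technical lemmas

Let $\tau_j=\inf\{n:\sigma_n=j\}$ and $\sigma_\infty=\lim_n\sigma_n$, and let $\tau_*=\tau_{\sigma_\infty}$ be the time of the last restart. We call *free chain* a solution of

$$
x_{l+1}=x_l-\gamma_{l+1}\big(g(x_l)+Z_{l+1}\big),\qquad\text{and we set }\Delta_l=\sqrt l\,x_l/\gamma .
$$

From any time until the next restart, $\theta_l-\theta^\star$ is a free chain, and the rejected candidate gives its next value. We use the notation $\Delta_l$ for the algorithm as well. Let $Y$ solve $dY_s=-QY_s\,ds+dW_s$, where $W$ is a Wiener process with covariance $\Sigma$. We write $\mathbb P_y$ when $Y_0=y$.

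The following facts are proved in Appendix A. Part (ii) is of the same nature as the tail bounds of [1], and part (iii) is the functional limit of [13] with a prescribed initial value.

**Proposition 1.** *(i) Suppose $|g(x)|\le L|x|$ on a Borel set $D$, with $L\ge\max(1,a_1)$. Start a free chain from $x$ at time $k\ge L^2$, and let $\zeta=\inf\{l\ge k:x_l\notin D\}$. For $p\ge2$ and $l\ge k$,*

$$
\big\|x_l\mathbf 1_{\zeta\ge l}\big\|_p^2\le\frac{C_1}{l}\Big(p^2+k|x|^2(k/l)^{2q_1}\Big),
$$

*where $C_1\ge1$ depends only on $\gamma$, $a_1$ and $\Sigma$. Such an $L$ exists for every bounded $D$.*

*(ii) There is $J\ge1$ such that $\mathcal K_J$ contains the $1$-neighbourhood of $\Theta$ and, for $j\ge J$,*

$$
\mathbb P(\tau_{j+1}<\infty\,|\,\mathcal F_k)\le Ck2^{-\sqrt k}\quad\text{on }\{\tau_j=k\}.
$$

*Moreover, $\sup_{\theta^\star\in\Theta}\mathbb E\,e^{s\sigma_\infty}<\infty$ for every $s$.*

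*(iii) Fix $t,R,\varepsilon>0$. For all large $k$ and all $|y|\le R$, the free chain with $\Delta_k=y$ and the process $Y$ with $Y_0=y$ can be coupled so that $\sup_{s\le t}|\Delta_{\lfloor ke^s\rfloor}-Y_s|\le\varepsilon$ with probability at least $1-\varepsilon$.*

The lower bounds rest on two lemmas. Under Hypothesis 5, the projection $\nu_i$ of $\nu$ on the eigenspace of $a_i$ is nonzero. To real numbers $c_1,\dots,c_m$ with sum $1$ and to $\delta>0$ we associate

$$
b=\sum_{i=1}^mc_i\frac{\nu_i}{|\nu_i|^2},\qquad\Sigma=bb'+\frac{\delta^3}{m^2}I,\qquad
h(t)=(\nu|e^{-Qt}b)=\sum_{i=1}^mc_ie^{-q_it}.\tag{3}
$$

**Lemma 1.** *Assume Hypothesis 5 and (3). Suppose that $h$ is nonnegative and unimodal on $[0,\infty)$, and let*

$$
\lambda_0>\pi(1+\delta)^{3/2}\,\frac{\max h}{\int_0^\infty h}.
$$

*There are a compact convex set $\mathcal B\subset\{y:(\nu|y)>0\}$ and a point $y_\star\in\mathcal B$ such that*

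$$
\mathbb P_{y_\star}(Y_s\in\mathcal B\text{ for all }s\le t)\ge e^{-\lambda_0t}\quad\text{for all }t\ge0.\tag{4}
$$

**Lemma 2.** *Assume Hypothesis 5 and the conclusion of Lemma 1. For every $\lambda>\lambda_0$ there is $c>0$ such that $R_n^{\max}\ge cn^{-\lambda}$ and $R_n\ge cn^{-1/2-\lambda}$ for all large $n$.*

The upper bounds rest on three more. In each of them, $0<\lambda<1/(8T_\Sigma)$. Since $T_\Sigma\ge1/q_1$, this implies $\lambda<q_1$.

**Lemma 3.** *There are $\beta>0$ and $C$ such that, for all unit vectors $\xi$, all $y$ and all $t\ge0$,*

$$
\mathbb P_y\big((\xi|Y_s)\ge-2\beta\text{ for all }s\le t\big)\le C(1+|y|)e^{-\lambda t}.
$$

**Lemma 4.** *Let $D$ be compact. There are $\beta>0$, $C$ and $k_0$ such that, for all unit vectors $\xi$ and all $l\ge k\ge k_0$, the free chain with $\Delta_k=y$ satisfies*

$$
\mathbb P\big(x_i\in D\text{ and }(\xi|\Delta_i)\ge-\beta\text{ for }k\le i\le l\big)\le C(1+|y|^2)(k/l)^\lambda .
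$$

**Lemma 5.** *Under Hypothesis 6,*

$$
\sup_{\theta^\star\in\Theta}\mathbb P(\tau_*>n)=O(n^{-\lambda}),\qquad\int\mathbb P(\tau_*>n)\,\mu(d\theta^\star)=O(n^{-1/2-\lambda}).
$$

Under Hypothesis 6 we fix an integer $L_0\ge\max(2,a_1)$ such that, with $L_j=L_0^{j+1}$,

$$
|x|\le L_j\quad\text{and}\quad|g(x)|\le L_j|x|\qquad\text{for }x\in\mathcal K_j-\Theta.\tag{5}
$$

This is possible because $a_1|x|\le|g(x)|$ everywhere and $g(x)=O(|x|)$ on the unit ball.

**Proof of Theorem 1.** Let $E_1,\dots,E_m$ be independent standard exponential variables and let $S=\sum_iE_i/q_i$. The $q_i$ are distinct, so

$$
\mathbb P(S>t)=\sum_{i=1}^mc_ie^{-q_it},\qquad c_i=\prod_{l\ne i}\frac{q_l}{q_l-q_i}.\tag{6}
$$

With these coefficients in (3), $h$ is decreasing, $\max h=1$ and $\int_0^\infty h=\mathbb ES=T$. Choose $\delta$ and $\lambda_0$ with $\pi(1+\delta)^{3/2}/T<\lambda_0<\lambda$, and apply Lemmas 1 and 2. $\square$

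**Proof of Theorem 2.** Fix $p\ge2$ and consider the stopping time $k=\tau_j\vee L_j^2$. On $\{\sigma_n=j,\ k\le n\}$ there is no restart between $k$ and $n$, and we apply Proposition 1(i) conditionally on $\mathcal F_k$, with $D=\mathcal K_j-\theta^\star$. On $\{\sigma_n=j,\ k>n\}$ we use $n|\theta_n-\theta^\star|^2\le kL_j^2$. Summing over $j$ gives

$$
\mathbb E|\sqrt n(\theta_n-\theta^\star)|^p
\le C\sum_j\mathbb E\Big[\mathbf 1_{\tau_j\le n}L_j^p(\tau_j\vee L_j^2)^{p/2}\Big]
\le C\,\mathbb E\Big[L_{\sigma_\infty}^{2p}(1+\tau_*\wedge n)^{p/2}\Big].
$$

By Proposition 1(ii) and Hölder's inequality, for every $s>p/2$,

$$
\mathbb E|\sqrt n(\theta_n-\theta^\star)|^p\le C\,\|1+\tau_*\wedge n\|_s^{p/2}.\tag{7}
$$

This holds uniformly for fixed roots, and also when the root is random with law $\mu$. Put $\kappa_0=1/(8T_\Sigma)$ in the first case and $\kappa_0=1/2+1/(8T_\Sigma)$ in the second. By Lemma 5, the tail of $\tau_*$ is $O(n^{-\kappa})$ for all $\kappa<\kappa_0$.

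If $\kappa_0\le1$, then (7) with $p=2$ bounds the risk by $Cn^{-\kappa/s}$. We take $s$ close to $1$ and $\kappa$ close to $\kappa_0$.

If $\kappa_0>1$, choose $1<p/2<s<\kappa_0$. Then (7) is bounded, so the risk is $O(1/n)$ and $n|\theta_n-\theta^\star|^2$ is uniformly integrable. For a random root, $\kappa_0>1$ means $T_\Sigma<1/4$, and (2) then yields $nR_n\to v(\gamma)$. $\square$

### 3.2 Proofs of the Lemmas

We use one geometric fact twice. If $\mathcal K$ is compact and convex and $\eta=d(\theta^\star,\partial\mathcal K)$, a supporting hyperplane at a nearest boundary point provides a unit vector $\xi$ such that

$$
\mathcal K-\theta^\star\subset\{x:(\xi|x)\ge-\eta\}.\tag{8}
$$

#### 3.2.1 Proof of Lemma 1

Take an orthonormal eigenbasis $f_1,\dots,f_d$ of $A$ with $f_i=\nu_i/|\nu_i|$ for $i\le m$. Let $\varepsilon=\delta^{3/2}/m$. We can write $W=bW^0+\varepsilon\sum_{i=1}^df_iW^i$ with independent standard Brownian motions $W^0,\dots,W^d$.

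For $\alpha>0$, set $y_\star=\alpha Q^{-1}b$ and $\widetilde W^0_s=W^0_s-\alpha s$. If $Y_0=y_\star$, then

$$
Y_s=y_\star+\int_0^se^{-Q(s-u)}b\,d\widetilde W^0_u+\varepsilon\sum_{i=1}^d\int_0^se^{-Q(s-u)}f_i\,dW^i_u.\tag{9}
$$

Let $\varphi$ be smooth, nonnegative and unimodal on $[0,\infty)$, and tend to $0$ at infinity. Then $\varphi(0)+\int_0^\infty|\varphi'|=2\max\varphi$. For each driving process $w$ in (9), integration by parts therefore gives

$$
\Big|\int_0^s\varphi(s-u)\,dw_u\Big|\le2\max\varphi\ \sup_{u\le s}|w_u|.\tag{10}
$$

For $r,R>0$, consider the event that, throughout $[0,t]$,

$$
|\widetilde W^0|\le r,\qquad|W^i|\le r\sqrt{m/\delta}\quad(1\le i\le m),\qquad|W^i|\le R\quad(i>m).
$$

On this event, (10) applied to each coordinate keeps $Y$ in a ball which does not depend on $t$.

Write $\bar h=\max h\ge h(0)=1$ and $I_h=\int_0^\infty h$. We have $(\nu|y_\star)=\alpha I_h$, $\sum_{i\le m}|(\nu|f_i)|\le\sqrt m$, and $(\nu|f_i)=0$ for $i>m$. So (10) also gives

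$$
(\nu|Y_s)\ge\alpha I_h-2\bar hr-2\varepsilon rm/\sqrt\delta\ \ge\ \alpha I_h-2\bar hr(1+\delta).
$$

If $\alpha>2\bar hr(1+\delta)/I_h$, the process thus stays in a fixed compact convex subset $\mathcal B$ of the open half-space.

A standard Brownian motion $w$ stays in $[-r,r]$ until time $t$ with probability at least $e^{-\pi^2t/(8r^2)}$. This follows by stopping the martingale $e^{\pi^2s/(8r^2)}\cos(\pi w_s/2r)$. By the Cameron–Martin formula and the symmetry of the interval, the drift costs at most a factor $e^{-\alpha^2t/2}$. Our event therefore has probability at least

$$
\exp\Big(-t\Big[\frac{\alpha^2}2+\frac{\pi^2(1+\delta)}{8r^2}+\frac{\pi^2d}{8R^2}\Big]\Big).
$$

Finally,

$$
\min_{r>0}\Big[\frac{2\bar h^2(1+\delta)^2r^2}{I_h^2}+\frac{\pi^2(1+\delta)}{8r^2}\Big]=\pi(1+\delta)^{3/2}\frac{\bar h}{I_h}<\lambda_0 .
$$

We take the minimising $r$, then $\alpha$ slightly above its threshold and $R$ large. $\square$

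#### 3.2.2 Proof of Lemma 2

**The set of roots.** Let $\mathcal B_r$ be the closed $r$-neighbourhood of $\mathcal B$. Fix $r>0$ such that $\mathcal B_{4r}\subset\{(\nu|y)>0\}$.

Because the supporting hyperplane at $z$ is unique, the open sets $(\operatorname{int}\mathcal K_{j_0}-z)/s$ increase to this open half-space as $s\downarrow0$. By compactness there are $s_0,\rho>0$ such that $\theta^\star+s_0\mathcal B_{4r}\subset\mathcal K_{j_0}$ whenever $|\theta^\star-z|\le\rho$. We reduce $\rho$ so that the closed ball of radius $\rho$ about $z$ avoids $\theta_0$ and the other boundaries, and so that the density of $\mu$ is bounded below on it. Define

$$
\Theta_n=\{\theta^\star\in\operatorname{int}\mathcal K_{j_0}:\ |\theta^\star-z|\le\rho,\ d(\theta^\star,\partial\mathcal K_{j_0})\le n^{-1/2}\}.
$$

Near $z$, the set $\mathcal K_{j_0}$ is the epigraph of a convex function, so Fubini's theorem gives $\mu(\Theta_n)\ge cn^{-1/2}$. It is thus enough to prove that, for large $n$,

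$$
\inf_{\theta^\star\in\Theta_n}\mathbb P(|\theta_n-\theta^\star|\ge c)\ge cn^{-\lambda}.\tag{11}
$$

For $\theta^\star\in\Theta_n$, convexity gives

$$
\theta^\star+s\mathcal B_{4r}\subset\mathcal K_{j_0}\qquad(0\le s\le s_0).\tag{12}
$$

**A long stay in $\mathcal K_{j_0}$.** Let $Y_0=y\in\mathcal B_{2r}$. Since $\Sigma$ is positive definite, the Cameron–Martin formula shows that $|Y_s-y-s(y_\star-y)|\le r$ for all $s\le1$ with probability at least some $c_1>0$ independent of $y$. On this event, $Y$ stays in $\mathcal B_{3r}$ until time $1$ and $|Y_1-y_\star|\le r$. By (4) and $\|e^{-Qs}\|\le1$, it then stays in $\mathcal B_r$ on $[1,t]$ with conditional probability at least $e^{-\lambda_0t}$.

Choose an integer $M\ge3$ with $\frac12c_1M^{-\lambda_0}\ge M^{-\lambda}$, and apply Proposition 1(iii) with $t=\log M$. We obtain $k_0$ with the following property. For $k\ge k_0$, a free chain with $\Delta_k\in\mathcal B_{2r}$ satisfies, with probability at least $M^{-\lambda}$,

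$$
\Delta_l\in\mathcal B_{4r}\quad(k\le l\le Mk),\qquad\Delta_{Mk}\in\mathcal B_{2r}.
$$

We enlarge $k_0$ so that $k_0>j_0$ and $\gamma/\sqrt{k_0}\le s_0$. By (12), such a path causes no restart when $\sigma_k=j_0$.

The event $\{\sigma_{k_0}=j_0,\ \Delta_{k_0}\in\mathcal B_{2r}\}$ has probability bounded below. Indeed, it occurs if the first $j_0$ candidates are rejected and the next $k_0-j_0$ fall in $\theta^\star+\gamma k_0^{-1/2}\mathcal B_{2r}$. Each of these finitely many Gaussian steps has conditional probability bounded below, uniformly in the root.

Now let $k$ be the largest number of the form $k_0M^i$ with $2k\le n$, so that $n<2Mk$. The Markov property gives

$$
\mathbb P(\sigma_k=j_0,\ \Delta_k\in\mathcal B_{2r})\ge cn^{-\lambda}.\tag{13}
$$

**A late restart.** We condition on $\mathcal F_k$, on the event in (13). If there is no restart in $(k,2k]$, then (8) forces the free chain to satisfy $(\xi|\Delta_{2k})\ge-1/\gamma$. The variable $Y_{\log2}$ is Gaussian, with bounded mean and a fixed nonsingular covariance. By Proposition 1(iii), a restart therefore occurs in $(k,2k]$ with probability at least some $c_2>0$.

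Put $J'=\max(J,j_0+1)$ and note that $\tau_{J'}>k$. By Proposition 1(ii) and Doob's inequality, with conditional probability tending uniformly to $1$,

$$
\sigma_\infty\le J'\qquad\text{and}\qquad\max_{k\le i\le n}\Big|\sum_{l=i+1}^n\gamma_lZ_l\Big|\le k^{-1/4}.
$$

These two events and the restart occur together with probability at least $c_2/2$.

On their intersection, let $i_0\in(k,n]$ be the last restart up to time $n$. Write $e_i=\theta_i-\theta^\star$, and take $L$ such that $|g(x)|\le L|x|$ on $\mathcal K_{J'}-\Theta$. For $i_0\le i\le n$,

$$
|e_i|\le|e_n|+k^{-1/4}+L\sum_{l=i}^{n-1}\gamma_{l+1}|e_l| .
$$

For large $n$ we have $L\gamma_{i+1}\le1/2$, so the term $l=i$ can be absorbed on the left. Gronwall's lemma, run backwards from $n$, gives

$$
|\theta_0-\theta^\star|=|e_{i_0}|\le2(2M)^{2L\gamma}\big(|e_n|+k^{-1/4}\big).
$$

The left side is bounded below on $\Theta_n$. Hence $|e_n|\ge c$ for large $n$, and (11) follows from (13). $\square$

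#### 3.2.3 Proof of Lemma 3

Set $G(s)=\Sigma^{1/2}e^{-Qs}\xi$ and $\kappa^2=\int_0^\infty|G|^2$. The number $\kappa$ is bounded away from $0$ and $\infty$, uniformly in $\xi$. With a standard Brownian motion $B$ in $\mathbb R^d$,

$$
(\xi|Y_s)=(\xi|e^{-Qs}y)+X_s,\qquad X_s=\int_0^s\big(G(s-u)\,\big|\,dB_u\big).
$$

**A bound on the spectral density.** We claim that, for all real $\omega$,

$$
\Big|\int_0^\infty e^{-\mathrm i\omega s}G(s)\,ds\Big|^2\le2T_\Sigma\,\kappa^2.\tag{14}
$$

Each coordinate of $G$ lies in the span of $e^{-q_1s},\dots,e^{-q_ms}$ in $L^2(0,\infty)$. This space has a classical orthonormal basis, the Takenaka–Malmquist basis (see [6, Section 3.4] for its Müntz–Legendre form). Its Laplace transforms are

$$
\Phi_i(p)=\frac{\sqrt{2q_i}}{p+q_i}\prod_{l<i}\frac{p-q_l}{p+q_l}.
$$

Orthogonality can be checked from Plancherel's formula: for $l<i$, the function $\Phi_i(p)\Phi_l(-p)$ has no pole in the right half-plane and is $O(|p|^{-2})$. Since

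$$
\sum_i|\Phi_i(\mathrm i\omega)|^2=\sum_i\frac{2q_i}{q_i^2+\omega^2}\le2T,
$$

the Cauchy–Schwarz inequality bounds the left side of (14) by $2T\kappa^2$.

We also have $|G(s+u)|\le\sqrt\chi\,e^{-q_1u}|G(s)|$. For $u=\log(4\chi)/(2q_1)$ the factor is $1/2$, so

$$
\int_0^\infty|G|\le2\int_0^u|G|\le2\kappa\sqrt u .
$$

This gives the bound $2\kappa^2\log(4\chi)/q_1$ and completes the proof of (14).

**Concentration of the negative part.** Let $t_0=\log(1+|y|)/q_1$. Since $\lambda<q_1$, the lemma is trivial for $t\le t_0$. For $t=t_0+u$ with $u>0$, set

$$
F=\Big(\int_{t_0}^t\min(X_s,0)^2\,ds\Big)^{1/2}.
$$

By (14) and Plancherel's formula, convolution by $G$ has norm at most $K=\kappa\sqrt{2T_\Sigma}$ on $L^2$. So $F$ is a $K$-Lipschitz function of $B$ for the Cameron–Martin norm. The Gaussian Poincaré and concentration inequalities [12] state that

$$
\operatorname{Var}F\le K^2,\qquad\mathbb P(F\le\mathbb EF-x)\le e^{-x^2/(2K^2)}\quad(x\ge0).
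$$

By symmetry, $\mathbb EF^2=\frac12\int_{t_0}^t\operatorname{Var}X_s\,ds\ge\kappa^2u/2-C$. Hence $\mathbb EF\ge\kappa\sqrt{u/2}-C$.

On the event of the lemma, $X_s\ge-2\beta-|y|e^{-q_1s}$, which implies $F\le2\beta\sqrt u+C$. The probability of this event is therefore at most

$$
\exp\Big(-\frac{\big((\kappa/\sqrt2-2\beta)\sqrt u-C\big)_+^2}{4T_\Sigma\kappa^2}\Big).
$$

As $\lambda<1/(8T_\Sigma)$, this is at most $Ce^{-\lambda u}$ when $\beta$ is small. It remains to note that $e^{-\lambda u}\le(1+|y|)e^{-\lambda t}$. $\square$

#### 3.2.4 Proof of Lemma 4

Choose $\lambda'\in(\lambda,1/(8T_\Sigma))$ and $r>1$ with $\lambda'(1-1/r)>\lambda$. Take $\beta$ from Lemma 3 for the exponent $\lambda'$. Let $\Psi(y)=1+|y|^2$. For an integer $M\ge2$, let $\mathcal E$ be the event of the lemma with $l=Mk$. The constants $C$ below do not depend on $M$.

For large $k$, Proposition 1(i) with $p=2r$ gives

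$$
\|\Psi(\Delta_{Mk})\mathbf 1_{\mathcal E}\|_r\le C(1+M^{-2q_1}|y|^2).
$$

If $|y|>M^{q_1}$, the right side is at most $2CM^{-2q_1}\Psi(y)$.

If $|y|\le M^{q_1}$, Lemma 3 and Proposition 1(iii) give $\mathbb P(\mathcal E)\le C(1+|y|)M^{-\lambda'}$ for $k\ge k_0(M)$, uniformly in $y$ and $\xi$. Hölder's inequality then yields

$$
\mathbb E[\Psi(\Delta_{Mk})\mathbf 1_{\mathcal E}]\le CM^{-\lambda'(1-1/r)}\Psi(y).
$$

We can therefore fix $M$, and then $k_0$, so that $\mathbb E[\Psi(\Delta_{Mk})\mathbf 1_{\mathcal E}]\le M^{-\lambda}\Psi(y)$ for all $y$ and all $k\ge k_0$. Iterating $\lfloor\log_M(l/k)\rfloor$ times and using $\Psi\ge1$ proves the lemma. $\square$

#### 3.2.5 Proof of Lemma 5

We call a probability *negligible* if it is $O(n^{-s})$ for every $s$, uniformly over the roots considered. Let $\eta_j=d(\theta^\star,\partial\mathcal K_j)$.

**Crossing a distant boundary.** If a free chain leaves $\mathcal K_j-\theta^\star$ at time $\zeta$, the segment $[x_{\zeta-1},x_\zeta]$ meets the boundary of this set. One of its endpoints then has norm at least $\eta_j$. We apply Markov's inequality and Proposition 1(i), and sum over the times $l\ge k'$. For $L_j^2\le k\le k'$, $p\ge4$ and $\eta_j>0$, this gives, on $\{\sigma_k=j\}$,

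$$
\mathbb P(k'<\tau_{j+1}<\infty\,|\,\mathcal F_k)\le C_p\,k'\Big(\frac{1+L_j^2k(k/k')^{2q_1}}{\eta_j^2k'}\Big)^{p/2}.\tag{15}
$$

The constant $C_p$ does not depend on $j$.

Let $j_\star$ minimise $\eta_j$ over $j<J$. The boundaries are disjoint compact sets, and $\eta_j\ge1$ for $j\ge J$. So there is a constant $\bar\eta>0$ with $\eta_j\ge\bar\eta$ for all $j\ne j_\star$.

**The first $J$ restarts.** Fix an integer $N>2J+2$ with $2q_1(N-2J)\ge J$. Put $w=\lfloor n^{1/N}\rfloor$ and

$$
t_j=w^{j+1}\quad(0\le j\le j_\star),\qquad t_j=w^{N-J-1+j}\quad(j_\star<j\le J+1).
$$

Then $t_{j+1}=wt_j$ for $j\ne j_\star$, while $t_{j_\star}\le w^J$, $t_{j_\star+1}\ge w^{N-J}$ and $t_{J+1}\le n$. For $j<J$, let

$$
\mathcal E_j=\{\sigma_{t_j}=j,\ t_{j+1}<\tau_{j+1}<\infty\}.
$$

Apply (15) with $k=t_j$ and $k'=t_{j+1}$. If $j\ne j_\star$, the ratio in (15) is $O(1/w)$, so $\mathbb P(\mathcal E_j)$ is negligible. The same holds for $j=j_\star$ when $\eta_{j_\star}^2\ge w^{-(N-J-1)}$, because our choice of $N$ ensures $k(k/k')^{2q_1}\le1$.

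Suppose instead that

$$
\eta_{j_\star}^2<w^{-(N-J-1)}.\tag{16}
$$

On $\mathcal E_{j_\star}$, (8) gives $(\xi|\Delta_i)\ge-w^{-1/2}/\gamma$ for $t_{j_\star}\le i\le w^{N-J-2}$. For large $n$, Lemma 4 applies with $D=\mathcal K_J-\Theta$ and $|y|^2\le Ct_{j_\star}$. It gives

$$
\mathbb P(\mathcal E_{j_\star})\le Cw^{J(1+\lambda)-\lambda(N-J-2)}.\tag{17}
$$

**The later restarts.** If no $\mathcal E_j$ occurs, induction shows that for each $j\le J$ either $\tau_j\le t_j$ or $\tau_j=\infty$. If moreover $\tau_*>n$, the index $j=\sigma_{t_J}$ is at least $J$ and one of the following holds.

1. $L_j^4>w$. This is negligible by the exponential moments of $\sigma_\infty$.
2. $L_j^4\le w$ and $t_{J+1}<\tau_{j+1}<\infty$. This is negligible by (15) with $k=t_J$ and $k'=t_{J+1}$, the ratio being $O(w^{-1/2})$.
3. $\tau_{j+2}<\infty$. This is negligible by Proposition 1(ii), since $\tau_{j+1}>t_J$.

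Thus $\mathbb P(\tau_*>n)$ is negligible unless (16) holds, in which case it is bounded as in (17). The $\varepsilon$-neighbourhood of the boundary of a convex body has volume $O(\varepsilon)$. So the roots satisfying (16) have $\mu$-measure $O(w^{-(N-J-1)/2})$.

We obtain the two bounds of the lemma with a loss $O(1/N)$ in the exponents. Since $N$ is arbitrarily large and $\lambda$ ranges over an open interval, the lemma follows. $\square$

## 4 Proofs of Theorem 3 and Corollary 1

Let $\Pi_i$ be the projection on the eigenspace of $a_i$ and let $w_i=\operatorname{tr}(\Pi_i\Sigma)/a_i^2$. Then

$$
v_\star=\sum_iw_i,\qquad v(\gamma)=\sum_i\frac{(\gamma a_i)^2}{2\gamma a_i-1}\,w_i.\tag{18}
$$

By (2) and Fatou's lemma, every admissible gain satisfies

$$
\liminf_n nR_n\ge v(\gamma)\ge\max(1,\gamma a_1/2)\,v_\star.\tag{19}
$$

**Proof of Theorem 3(i).** Let $S_0=\sum_iE_i/a_i$. Integrating twice the formula (6), written for the rates $a_i$, we get for $s\ge0$

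$$
\frac{\mathbb E(S_0-s)_+^2}{\mathbb ES_0^2}=\sum_ic_ie^{-a_is},\qquad
c_i=\frac{2}{a_i^2\,\mathbb ES_0^2}\prod_{l\ne i}\frac{a_l}{a_l-a_i}.\tag{20}
$$

These coefficients have sum $1$. We define $\Sigma$ by (3) with these $c_i$ and $\delta=1/100$. It does not depend on $\gamma$.

Let $\gamma\le H/60$ be admissible, so that $T\ge H/\gamma\ge60$. The function $h$ of (3) is proportional to $e^{t/2}\,\mathbb E(S_0/\gamma-t)_+^2$. Tilting the law of $S_0/\gamma$ by $x\mapsto e^{x/2}$ turns it into the law of $S=\sum_iE_i/q_i$. Hence $h$ is proportional to

$$
t\longmapsto\mathbb E\,\psi(S-t),\qquad\psi(x)=\tfrac1{16}\,x_+^2\,e^{-x/2}.
$$

Here $\psi$ is the density of a Gamma variable $\Gamma$ with mean $6$, and $\max\psi=e^{-2}$. Taking $\Gamma$ independent of $S$, the function above is the density of $S-\Gamma$. It is log-concave, being a convolution of log-concave densities. So $h$ is nonnegative and unimodal, and

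$$
\frac{\max h}{\int_0^\infty h}\le\frac{e^{-2}}{\mathbb P(S>\Gamma)}.
$$

The function $x\mapsto\mathbb P(S>x)$ is log-concave and equals $1$ at $0$, so $\mathbb P(S>x+t)\le\mathbb P(S>x)\,\mathbb P(S>t)$ for $x,t\ge0$. Integrating in $t$ gives $T\le x+T\,\mathbb P(S>x)$, that is, $\mathbb P(S\le x)\le x/T$. Therefore $\mathbb P(S>\Gamma)\ge1-6/T\ge0.9$.

Since $\pi(1.01)^{3/2}e^{-2}/0.9<0.48$, Lemmas 1 and 2 apply with $\lambda_0=0.48$ and $\lambda=0.49$. They give $R_n\ge cn^{-0.99}$, so $nR_n\to\infty$. For admissible $\gamma>H/60$, the required bound follows from (19). $\square$

**Proof of Theorem 3(ii).** We have $a_1H_\Sigma\ge1$. For $\gamma=5H_\Sigma$ this gives $\gamma a_i\ge5$ and $q_i\ge0.9\gamma a_i$. Thus $T_\Sigma\le H_\Sigma/(0.9\gamma)=2/9<1/4$. By Theorem 2 and (18),

$$
\lim_n nR_n=v(\gamma)\le\frac{\gamma a_m}{1.8}\,v_\star\le3a_mH_\Sigma\,v_\star.\qquad\square
$$

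**Proof of Corollary 1.** Hypotheses 1 and 6 hold for $g(x)=Ax$. The upper bound follows from Theorem 3(ii), since $a_m\le2$ and $H_\Sigma\le\min(d,\log4\chi_0)$.

Points with a unique supporting hyperplane are dense in the boundary of a convex body. We can thus choose such a point $z$, with normal $\nu$, near which the density of $\mu$ is bounded below. For $1\le m\le d$, take an orthonormal basis such that $\nu=m^{-1/2}(f_1+\dots+f_m)$, and define

$$
Af_i=\Big(1+\frac{\min(i,m)}m\Big)f_i .
$$

Then $I\le A\le2I$, Hypothesis 5 holds and $a_1H\ge m/2$. The matrix $\Sigma$ of Theorem 3(i) gives $\Lambda(A,\Sigma)\ge m/240$.

We now bound its condition number. Since $\mathbb ES_0^2\ge2/a_1^2$, (20) gives

$$
|c_i|\le\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}\le\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m .
$$

As $|b|^2=m\sum_ic_i^2$, we obtain $\chi\le1+10^6m^4(4e)^{2m}\le C_0^m$ for an absolute constant $C_0\ge4$.

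If $\chi_0\ge C_0$, we take $m=\min(d,\lfloor\log\chi_0/\log C_0\rfloor)$. If $\chi_0<C_0$, the bound $\Lambda(I,I)\ge1$ given by (19) is enough. $\square$

## 5 Conclusion

In the model of Section 2, the limit law of Chen's algorithm requires a condition on the smallest eigenvalue of $\gamma A-I/2$ only. Under Hypotheses 1–6, the average risk matches this law for every noise covariance if $T<1/4$, and fails to do so for some covariance if $T>2\pi$. When the spectrum is simple, the eigenvalue condition of [13] must therefore be replaced by a trace condition.

We have not identified the sharp constant between $1/8$ and $\pi$ in Theorems 1 and 2. The results concern scalar steps $\gamma/(n+1)$ and the limit $n\to\infty$ in each fixed dimension. They make no claim about more slowly decreasing steps, or about the sample size at which the loss becomes visible.

## A Proof of Proposition 1

**Part (i).** For $p\ge2$, the space $\mathbb L^p$ satisfies the inequality [4]

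$$
\tfrac12\big(\|X+X_1\|_p^2+\|X-X_1\|_p^2\big)\le\|X\|_p^2+(p-1)\|X_1\|_p^2 .
$$

It extends to random vectors because Euclidean space embeds isometrically in $\mathbb L^p$. We apply it to

$$
X=\big(x_l-\gamma_{l+1}g(x_l)\big)\mathbf 1_{\zeta>l},\qquad X_1=\gamma_{l+1}Z_{l+1}\mathbf 1_{\zeta>l}.
$$

The two norms on the left are equal by the symmetry of $Z_{l+1}$. Also $\|Z_{l+1}\|_p^2\le p\operatorname{tr}\Sigma$. So $m_l=\|x_l\mathbf 1_{\zeta\ge l}\|_p^2$ satisfies

$$
m_{l+1}\le\big(1-2a_1\gamma_{l+1}+L^2\gamma_{l+1}^2\big)m_l+p^2\gamma_{l+1}^2\operatorname{tr}\Sigma .
$$

The factors in parentheses are nonnegative because $L\ge a_1$. Since $k\ge L^2$, we have $L^2\sum_{l>k}\gamma_l^2\le\gamma^2$. The product of these factors from a time $i\ge k$ to time $l$ is thus at most $C(i/l)^{1+2q_1}$. We conclude with $\sum_{i\le l}i^{-2}(i/l)^{1+2q_1}\le C/l$.

**Part (ii).** Let $\rho=\max_\Theta|\theta_0-\theta^\star|$ and $R^2=4C_1(1+\rho^2)$. Choose $J\ge1$ such that $\mathcal K_J$ contains the closed $R$-neighbourhood of $\Theta$. After a restart at time $k$ with index $j\ge J$, another restart requires the free chain to leave $D=\{|x|\le R\}$.

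For $k\ge\max(16,L^2)$, part (i) with $p=\sqrt k$ gives $\|x_l\mathbf 1_{\zeta\ge l}\|_p^2\le R^2k/(4l)$. Hence

$$
\mathbb P(\zeta<\infty)\le\sum_{l>k}\Big(\frac k{4l}\Big)^{p/2}\le2^{-p}\sum_{l>k}\frac{k^2}{l^2}\le k2^{-\sqrt k}.
$$

Smaller values of $k$ are absorbed in the constant. Since $\tau_j\ge j$, it follows that $\mathbb P(\sigma_\infty>j)\le\varepsilon_j\mathbb P(\sigma_\infty\ge j)$ with $\varepsilon_j\to0$ uniformly on $\Theta$. This gives all exponential moments.

**Part (iii).** By Hypothesis 1,

$$
\Delta_{l+1}=\Delta_l-\frac1l\big(Q\Delta_l+r_l(\Delta_l)\big)-\frac{\sqrt{l+1}}{l+2}\,Z_{l+1},
$$

where the deterministic functions $r_l$ tend to $0$ uniformly on bounded sets. Let

$$
s_l=\sum_{i=k}^{l-1}\frac{i+1}{(i+2)^2}=\log(l/k)+O(1/k).
$$

We realise the noise term as $W_{s_{l+1}}-W_{s_l}$, where $W$ drives $Y$. Then

$$
\Delta_l=y-\sum_{i=k}^{l-1}\frac1i\big(Q\Delta_i+r_i(\Delta_i)\big)+W_{s_l},\qquad Y_s=y-\int_0^sQY_u\,du+W_s .
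$$

Fix a continuous path of $W$. The paths of $Y$ are bounded and equicontinuous on $[0,t]$, uniformly in $|y|\le R$. Subtract the two equations and apply Gronwall's lemma up to the first index where the difference exceeds $1$. The resulting bound tends to $0$ as $k\to\infty$, so for large $k$ no such index exists. Thus $\sup_{s\le t}|\Delta_{\lfloor ke^s\rfloor}-Y_s|\to0$ almost surely, uniformly in $|y|\le R$, which proves the claim. $\square$
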